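# How much of a sparse principal component can a phenotype reveal?

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** Sparse principal components summarize expression data through a few groups of genes. When $s$ of $p$ genes are involved, about $s\log p$ patients suffice to identify them, but known tractable methods need about $s^2$. Most studies also record a phenotype. How much of the computational cost it removes has been unclear.

**Results:** We answer this question for each component of a sparse factor model, allowing many factors and assuming no eigengap. The share of a component that can be found in polynomial time is an explicit function of the eigenvalues and of the correlations between phenotype and components, up to a constant factor in the sample size. Sparse ridge regression with a complex penalty attains this share. For every spectrum, doing better would break the usual hardness conjecture for sparse PCA. In particular, in the hard regime, finding all the genes takes of order $\kappa\, s\log p$ patients for an explicit condition number $\kappa$.

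## 1 Introduction

A transcriptomic study measures thousands of genes on comparatively few patients. Its purpose is often to name a short list of genes for follow-up experiments. Because genes act in groups, a natural model has a few latent factors that drive both a small set of genes and the phenotype. The goal is then to find the genes that load on those factors.

Supervised principal components [2] looks for them by screening on marginal correlation with the phenotype. Ding, Zentner and McDonald [11] observed that this can discard whole groups of true genes. Their method, SuffPCR, instead estimates a sparse principal subspace from the expression data and regresses the phenotype on it afterwards. Its guarantees require $n>(s^2+d)\log p$ patients for $d$ factors.

The first approach uses only marginal associations. The second pays the full computational price of unsupervised sparse PCA. This paper determines what the best tractable use of both kinds of information can achieve.

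### 1.1 Recent related work

For fixed $d$ and factors of constant strength, the principal subspace can be estimated once $n\gg s\log p$ [7, 23]. Known polynomial-time guarantees for $s\le\sqrt p$ require order $s^2$ observations. This includes Fantope projection [22] and recent combinatorial methods [18]. Planted clique reductions [4, 6, 15] and low-degree calculations [12] indicate that the gap is inherent.

Side information is known to help in simpler settings. Azar and Nadler [1] use labels to screen genes for a single sparse direction. Xiang and Zhou [24] use calibration to turn a sparse PCA problem into sparse mean estimation. With several factors, however, the phenotype directly indicates only one direction in a $d$-dimensional space.

At the population level, the directions a phenotype leads to form the Krylov space of partial least squares, or predictor envelope [10, 17]. This is the whole factor space exactly when the eigenvalues are distinct and every component correlates with the phenotype. That condition is the controllability criterion of Hautus [16], made quantitative by Eising [13]. Sparse partial least squares has been studied as a regression method [8, 9]. We know of no earlier result that relates this structure to the computational limits of sparse PCA.

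Our method borrows three ideas. Complex shifts are used in contour eigensolvers [20], and ridge regression has been used for principal component projection [14]. Our convex program resembles the conic selector for errors-in-variables regression [3]. The final checking step resembles the importance scores of [2] and the refinement step of [7]. Our lower bound adapts the rejection-sampling idea of [6].

### 1.2 Contributions

1. We give a formula for the share of each component that is discoverable in polynomial time.
2. We attain it with one convex program per component. The component may lie anywhere in the spectrum of a general covariance matrix.
3. In the factor model with comparable eigenvalues, we attain it for all components at once, with no false positives and no knowledge of the spectrum.
4. We prove a matching lower bound for every spectrum and every phenotype, by reduction from unsupervised sparse PCA.

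Section 2 develops the formula and the method, and Section 3 gives examples. Section 4 states the guarantees, and Section 5 concludes. Proofs are in the appendices.

**Notation.** We observe $n$ independent copies of a centred pair $(X,Y)\in\mathbb R^p\times\mathbb R$, where $n$ is even and $p\ge3$. We take $\operatorname{Var}Y=1$ and write $\Sigma=\operatorname{Cov}X$ and $\Phi=\mathbb E[XY]$. The vector $v_T$ agrees with $v$ on $T$ and vanishes elsewhere. We write $\mathrm i=\sqrt{-1}$, and $u^*$ is the conjugate transpose. Algorithms may be randomized and use real arithmetic and exact Gaussian sampling. In hardness statements they may also receive advice that depends only on the model parameters.

## 2 Motivation and methodology

Suppose $\Phi$ lies in the span $\mathcal V$ of orthonormal eigenvectors $v_1,\dots,v_d$ of $\Sigma$, with eigenvalues $l_1,\dots,l_d>0$. Let $V=[v_1\cdots v_d]$ have rows $V_j$. As in [11], the true genes are
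$$\mathcal S=\{j:V_j\ne0\},\qquad |\mathcal S|\le s.$$

Both $\Phi_j$ and the regression coefficient of gene $j$ are linear functions of $V_j$. When $d\ge3$, both can therefore vanish on an entire group of true genes. Neither marginal screening nor the lasso targets such a group.

We judge a gene list $T$ by its *coverage* of component $k$,
$$\operatorname{cvg}_k(T)=\|(v_k)_T\|_2^2\in[0,1].$$

### 2.1 The visibility of a component

Let $\xi_m=v_m^{\mathsf T}X/\sqrt{l_m}$ be the standardized scores, and let $r_m=\mathbb E[\xi_mY]$. Write
$$Y=\sum_{m=0}^d r_m\xi_m,\qquad r_0^2=1-\sum_{m=1}^dr_m^2 .$$
The residual $\xi_0$ has unit variance and is uncorrelated with $X$. We assign it the eigenvalue $l_0=0$.

The *visibility* of component $k$ at resolution $\eta>0$ is
$$
\omega_k(\eta)=\frac{r_k^2}{\sum_{m=0}^d q_{km}(\eta)},\qquad
q_{km}(\eta)=\frac{r_m^2\,\eta^2}{(l_m/l_k-1)^2+\eta^2}. \tag{1}
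$$
It is the share of component $k$ in the phenotypic variance that lies within a window of relative width $\eta$ around $l_k$. It is nonincreasing in $\eta$. The data support the resolution
$$
\varepsilon_k=\sqrt{\frac{s\log p}{n\,l_k}} .
$$
We will show that, where unsupervised sparse PCA is hard, the best coverage a tractable method can guarantee is $\omega_k(\varepsilon_k)$, up to a constant factor in the argument.

### 2.2 Ridge regression with a complex penalty

For $\lambda>0$, put $\zeta=\lambda(1+\mathrm i\eta)$. The population ridge coefficient with penalty $-\zeta$ is
$$
\beta(\zeta)=(\Sigma-\zeta I)^{-1}\Phi=\sum_{m=1}^d\frac{\sqrt{l_m}\,r_m}{l_m-\zeta}\,v_m. \tag{2}
$$
Denote the mean square of its residual by $t_\zeta^{-2}$, so that
$$
t_\zeta^{-2}=\mathbb E|\beta(\zeta)^{\mathsf T}X-Y|^2=|\zeta|^2\sum_{m=0}^d\frac{r_m^2}{|l_m-\zeta|^2}. \tag{3}
$$

The vector $\beta(\zeta)$ is $s$-sparse, and choosing $\lambda\approx l_k$ amplifies $v_k$. Unlike an eigenvector, it solves an inhomogeneous linear equation, so it can be estimated by convex optimization. The imaginary part of $\zeta$ keeps that equation stable whatever the rest of the spectrum looks like.

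### 2.3 Sparse complex ridge regression

Split the sample in half. Let $S,\hat\Phi$ be the empirical versions of $\Sigma,\Phi$ from the first half, and $S',\hat\Phi'$ those from the second. For $w=(b,t)$, let $\|w\|_n^2$ be the average of $|b^{\mathsf T}X_i-tY_i|^2$ over the first half. Define
$$
|w|_n=\max\big\{\|w\|_n,\ \sqrt\lambda\,\|b\|_2,\ \sqrt{\lambda/s}\,\|b\|_1\big\},\qquad
\tau=C_0\sqrt{\frac{s\log p}{n\lambda}},
$$
and abbreviate $|(u,0)|_n$ to $|u|_n$. Our estimator $(\hat b,\hat t)$ solves
$$
\max_{b\in\mathbb C^p,\ t\in\mathbb R} t\quad\text{subject to}\quad |w|_n\le1,\quad
\big|u^*\{(S-\zeta I)b-t\hat\Phi\}\big|\le2\tau|u|_n\ \text{ for all }u\in\mathbb C^p. \tag{4}
$$
By duality, the last constraint says that the vector in braces equals $S^{1/2}g_1+\sqrt\lambda g_2+\sqrt{\lambda/s}\,g_3$ with $\|g_1\|_2+\|g_2\|_2+\|g_3\|_\infty\le2\tau$. Thus (4) is a second-order cone program of polynomial size.

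Algorithm 1 scans over $\zeta$ and checks the resulting genes on the second half. The constants $C_0,C_1$ depend only on the constant $K$ of Section 4.

> **Algorithm 1** (gene discovery in the factor model)
>
> 1. **Input:** the data, $s$ and $K$. Set $\hat{\mathcal S}=\emptyset$.
> 2. For each $\lambda\in\{1,1+\frac1n,1+\frac2n,\dots\}$ with $\lambda\le Ks$ and $\tau\le\frac12$, and each power of two $\eta\in[\frac1n,1]$:
>    - Solve (4), and compute $\hat y=(S'-I)\hat b-\hat t\hat\Phi'$.
>    - Add to $\hat{\mathcal S}$ every gene with $|\hat y_j|>C_1\sqrt{\log p/n}$.
> 3. **Return** $\hat{\mathcal S}$.

## 3 Worked examples

For bounded spectra, the cost of finding all genes turns out to be of order $\kappa\,s\log p$, where
$$
\kappa=\max_{1\le k\le d}\ \sum_{0\le m\le d,\ m\ne k}\frac{r_m^2}{r_k^2\,(l_m-l_k)^2}. \tag{5}
$$
We set $\kappa=\infty$ if two eigenvalues coincide or some $r_k=0$. Table 1 evaluates (5) for eigenvalues in $[2,3]$.

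| Configuration | Order of $\kappa$ |
|---|---|
| Fixed $d$, with gaps and correlations of order one | $1$ |
| The same, with one small correlation $r$ | $r^{-2}$ |
| Two components with gap $g$ and correlations of order $1$ and $r$ | $(gr)^{-2}$ |
| $d$ equally spaced eigenvalues, with correlations of order $d^{-1/2}$ | $d^2$ |
| A repeated eigenvalue or a zero correlation | $\infty$ |

*Table 1. The factor multiplying $s\log p$, up to the sample size at which unsupervised methods take over.*

The third row shows masking. A component strongly related to the phenotype hides a weaker neighbour, and the costs of the small gap and the small correlation multiply. With unlimited computation, neither cost arises.

Formula (1) also describes partial discovery. For two tied components with fixed nonzero correlations, the attainable coverage of the first tends to exactly $r_1^2/(r_1^2+r_2^2)$.

## 4 Theoretical guarantees

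Fix $K\ge1$. We use the following assumptions.

- **A1.** Every linear function of $(X,Y)$ has sub-Gaussian norm at most $K$ times its standard deviation, and $n\le p^K$.
- **A2.** As in Section 2, $\Phi\in\mathcal V$ and $|\mathcal S|\le s$.
- **A3.** Any $s$ diagonal entries of $\Sigma$ sum to at most $Ks$, and $r_0^2\ge1/K$.
- **A4.** $X=V\operatorname{diag}(\sqrt{\theta_1},\dots,\sqrt{\theta_d})\,u+e$, where $\theta_k>0$, $\operatorname{Cov}u=I_d$, and $e\sim N(0,I_p)$ is independent of $(u,Y)$.

A1 permits binary phenotypes. A2 does not ask that the $v_k$ be leading eigenvectors. The first part of A3 holds for standardized genes, and it implies $l_k\le Ks$. A4 is the factor model of [11] with unit noise variance, and it gives $l_k=1+\theta_k$.

When $(u,Y)$ is jointly Gaussian, we call A4 the *Gaussian factor model*. Its law is determined by $V$, $\theta$ and $\Theta=\mathbb E[uY]$. The visibility depends only on $(\theta,\Theta)$.

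**Theorem 1.** *Assume A1–A3 and let $\delta\in(0,1)$. There is $M=M(K,\delta)$ such that each of the following holds with probability at least $1-1/p$.*

*(a) Suppose $M^2\varepsilon_k\le1$. Solve (4) with $|\lambda/l_k-1|\le\varepsilon_k$ and $M\varepsilon_k\le\eta\le2M\varepsilon_k$. Let $T$ index the $s$ entries of $\hat b$ with largest modulus. Then*
$$
\min\Big\{\operatorname{cvg}_k(T),\ \frac{|v_k^{\mathsf T}\hat b|^2}{\|\hat b\|_2^2}\Big\}\ \ge\ \omega_k(M^2\varepsilon_k)-\delta,
$$
*where $0/0$ is read as $0$.*

*(b) Suppose also that A4 holds and that $l_m\le Kl_k$ for all $m,k\ge1$. Then Algorithm 1 returns $\hat{\mathcal S}\subseteq\mathcal S$, and $\operatorname{cvg}_k(\hat{\mathcal S})\ge\omega_k(M^2\varepsilon_k)-\delta$ for every $k$ with $M^2\varepsilon_k\le1$.*

The converse rests on the conjectured barrier for unsupervised sparse PCA with a single flat component.

**Hypothesis H.** Fix $\alpha>0$, and let $p_0\to\infty$ with
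$$p_0^\alpha\le s_0\le p_0^{1-\alpha},\qquad p_0^\alpha\le n\le p_0^{1/\alpha},\qquad \theta\ge0,\qquad n\theta^2\le p_0^{-\alpha}\min(s_0^2,p_0).$$
Let $J$ be a uniform $s_0$-subset of $\{1,\dots,p_0\}$, and let $v=\mathbf 1_J/\sqrt{s_0}$. Any list $T$ of $O(s_0)$ coordinates computed in polynomial time from $n$ draws of $N(0,I+\theta vv^{\mathsf T})$ has $\mathbb E|T\cap J|=o(s_0)$.

For $s_0=o(\sqrt{p_0})$, H follows from the bipartite planted clique conjecture (Appendix B). For larger $s_0$ it says that the spectral threshold cannot be beaten, in agreement with low-degree bounds for the analogous submatrix problem [21].

**Theorem 2.** *Assume H. Fix $\alpha,\delta\in(0,1)$ and put $M=50/(\alpha\delta)$. Take any sequence of parameters $(\theta,\Theta)$ of the Gaussian factor model, and any indices $k$, such that $p\to\infty$ and*
$$
p^\alpha\le s\le p^{1-\alpha},\quad d\le s/2,\quad n\le p^{1/\alpha},\quad \varepsilon_k\le1,\quad n\theta_k^2\le p^{-\alpha}\min(s^2,p). \tag{6}
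$$
*Let $T$ be a list of $O(s)$ genes computed in polynomial time, possibly using $(\theta,\Theta)$. For all large $p$,*
$$
\inf_V\ \mathbb E\operatorname{cvg}_k(T)\ \le\ \omega_k(\varepsilon_k/M)+\delta,
$$
*where $V$ ranges over matrices with orthonormal columns and at most $s$ nonzero rows.*

The last condition in (6) places component $k$ below the unsupervised threshold. The theorem also limits estimation of $v_k$. Indeed, if $T$ indexes the $Ls$ largest entries of a unit vector $\hat v\in\mathbb C^p$, then $|v_k^{\mathsf T}\hat v|\le\operatorname{cvg}_k(T)^{1/2}+L^{-1/2}$.

**Theorem 3.** *Assume A4, with $l_k\le K$ for all $k$.*

*(a) Under A1–A3, there is $C=C(K)$ with the following property. If $n\ge C\kappa\,s\log p$, then with probability at least $1-1/p$, Algorithm 1 selects no false gene and selects every gene with*
$$\|V_j\|_2^2>C\,\frac{\log p}{n}\sum_{k=1}^d\theta_k^{-2}.$$

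*(b) Assume H and the Gaussian factor model, with (6) holding for every $k$. There is $C'=C'(K,\alpha)$ with the following property. If $n\le\kappa\,s\log p/C'$, every polynomial-time list of $O(s)$ genes misses at least $(\frac12-o(1))s$ true genes in expectation, for some $V$ whose nonzero rows all satisfy $\|V_j\|_2^2\ge1/s$.*

No constant in these theorems depends on $d$. The $m=0$ term of (5) gives $\kappa\ge d/K^3$. So for spikes of order one, rows of squared norm $1/s$ meet the condition in (a) once $n$ is a large multiple of $\kappa s\log p$. Parts (a) and (b) then locate the threshold for exact gene recovery on the same class.

For fixed $(\theta,\Theta)$ with $\kappa<\infty$, the missed rows in (a) have total squared norm $O(s\log p/n)$. The sample covariance on $\mathcal S$ has operator-norm error $O_P(\sqrt{s/n})$. By the Davis–Kahan theorem, ordinary PCA on $\hat{\mathcal S}$ therefore estimates $VV^{\mathsf T}$ with squared Frobenius error $O_P(s\log p/n)$. The corresponding bound used in [11, 22] is $s^2\log p/n$.

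## 5 Discussion

A single phenotype can remove the computational barrier for a whole sparse principal subspace, including genes with no marginal or partial association with that phenotype. Formula (1) measures how far this goes.

The results have limits. The lower bound is conditional on H and is a worst case over loadings. It concerns gene discovery and makes no claim that prediction is hard. The upper and lower bounds differ by a constant factor in $n$. Finally, Algorithm 1 uses a fine grid for ease of proof, and we have not tested it on data.

## References

1. E. Azar and B. Nadler. Semi-supervised sparse Gaussian classification: provable benefits of unlabeled data. arXiv:2409.03335.
2. E. Bair, T. Hastie, D. Paul and R. Tibshirani. Prediction by supervised principal components. *JASA*, 2006.
3. A. Belloni, M. Rosenbaum and A. Tsybakov. Linear and conic programming estimators in high dimensional errors-in-variables models. *JRSS B*, 2017.
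4. Q. Berthet and P. Rigollet. Complexity theoretic lower bounds for sparse principal component detection. *COLT*, 2013.
5. M. Brennan and G. Bresler. Reducibility and statistical-computational gaps from secret leakage. *COLT*, 2020.
6. M. Brennan, G. Bresler and W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*, 2018.
7. T. Cai, Z. Ma and Y. Wu. Sparse PCA: optimal rates and adaptive estimation. *Ann. Statist.*, 2013.
8. L. Castelli, C. Marteau and I. Gannaz. A non-asymptotic analysis of the single component PLS regression. arXiv:2310.10115.
9. H. Chun and S. Keleş. Sparse partial least squares regression for simultaneous dimension reduction and variable selection. *JRSS B*, 2010.
10. R. D. Cook, I. Helland and Z. Su. Envelopes and partial least squares regression. *JRSS B*, 2013.
11. L. Ding, G. Zentner and D. McDonald. Sufficient principal component regression for pattern discovery in transcriptomic data. arXiv:2107.02150.
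12. Y. Ding, D. Kunisky, A. Wein and A. Bandeira. Subexponential-time algorithms for sparse PCA. arXiv:1907.11635.
13. R. Eising. Between controllable and uncontrollable. *Systems Control Lett.*, 1984.
14. R. Frostig, C. Musco, C. Musco and A. Sidford. Principal component projection without principal component analysis. *ICML*, 2016.
15. C. Gao, Z. Ma and H. Zhou. Sparse CCA: adaptive estimation and computational barriers. *Ann. Statist.*, 2017.
16. M. Hautus. Controllability and observability conditions of linear autonomous systems. *Indag. Math.*, 1969.
17. I. Helland. Partial least squares regression and statistical models. *Scand. J. Statist.*, 1990.
18. S. Kumar, P. Sarkar, K. Tian and P. Zhang. Combinatorial sparse PCA beyond the spiked identity model. arXiv:2603.02607.
19. C. Liaw, A. Mehrabian, Y. Plan and R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. *Geometric Aspects of Functional Analysis*, 2017.
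20. T. Sakurai and H. Sugiura. A projection method for generalized eigenvalue problems using numerical integration. *J. Comput. Appl. Math.*, 2003.
21. Y. Sohn and A. Wein. Sharp phase transitions in estimation with low-degree polynomials. arXiv:2502.14407.
22. V. Vu, J. Cho, J. Lei and K. Rohe. Fantope projection and selection: a near-optimal convex relaxation of sparse PCA. *NeurIPS*, 2013.
23. V. Vu and J. Lei. Minimax sparse principal subspace estimation in high dimensions. *Ann. Statist.*, 2013.
24. Y. Xiang and Y. Zhou. Can metadata fix the gauge? Calibration turns sparse multi-source learning from sparse PCA into sparse mean recovery. arXiv:2610.25663.

## A Extension to several phenotypes

In the Gaussian factor model, let $Y\in\mathbb R^q$ have identity covariance, with $q\le p$. Define $\omega_k(\eta)$ as the maximum of (1) over phenotypes $c^{\mathsf T}Y$ with $\|c\|_2=1$. Theorem 1(a) applies to the maximizing combination whenever that combination satisfies A1–A3.

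Theorem 2 also holds with this definition. Its proof uses the phenotype only through Lemma 4, which changes as follows. Complete $\xi_1,\dots,\xi_d$ to an orthonormal basis of the span of the scores and $Y$, and give the $q$ new elements eigenvalue zero. Let $R\in\mathbb R^{(d+q)\times q}$ hold the coordinates of $Y$. With $D$ as in Lemma 4,
$$\omega_k=\eta^{-2}e_k^{\mathsf T}R(R^{\mathsf T}D^{-1}R)^{-1}R^{\mathsf T}e_k.$$
Take
$$\tilde h=D^{-1}\{e_k-R(R^{\mathsf T}D^{-1}R)^{-1}R^{\mathsf T}D^{-1}e_k\}.$$
Then $R^{\mathsf T}\tilde h=0$ and (14) holds. These are the only properties of $\tilde h$ that the lemma uses. So, for a given component, several phenotypes are worth no more than their best linear combination, up to constants.

## B Hypothesis H and planted clique

The bipartite planted clique conjecture [5] concerns a uniformly random $m\times p_0$ binary matrix, with $m$ and $p_0$ polynomially related. It states that a uniformly placed $k_0\times s_0$ block of ones cannot be detected in polynomial time with nonvanishing advantage when $k_0=o(\sqrt m)$ and $s_0=o(\sqrt{p_0})$.

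The following argument, essentially from [6], derives H for $s_0=o(\sqrt{p_0})$. That case suffices for Theorems 2 and 3(b) when $s\le p^{1/2-\alpha}$.

Mixing in fresh noise weakens a spike, so we may assume $n\theta^2=p_0^{-\alpha}s_0^2\to\infty$. Take
$$m=2n,\qquad \mu=c/\sqrt{\log p_0},\qquad k_0=\lceil4n\theta/(\mu^2s_0)\rceil=o(\sqrt m).$$
Let $\gamma=N(0,1)$, and let $P$ be $N(\mu,1)$ conditioned to lie below $\mu+C\sqrt{\log p_0}$. For large $C$, the truncation changes $mp_0$ draws by $o(1)$ in total variation. For small $c$, we have $P\le2\gamma$.

Replace each one by a draw from $P$ and each zero by a draw from $2\gamma-P$. Then multiply on the left by a uniform orthogonal matrix. In the planted case, the result is within $o(1)$ in total variation of $\mu\sqrt{k_0s_0}\,ov^{\mathsf T}+G$. Here $o$ is uniform on the sphere and $G$ is standard Gaussian.

Draw $\chi^2\sim\chi^2_m$ and put $\psi=\sqrt\theta\,\chi/(\mu\sqrt{k_0s_0})$, which is at most one with probability tending to one. Multiply the matrix by $\psi$ and add independent Gaussian noise of variance $1-\psi^2$. This gives $2n$ draws from $N(0,I+\theta vv^{\mathsf T})$, or from $N(0,I)$ if nothing was planted.

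Now run an algorithm violating H on the first $n$ draws. In the planted case, with nonvanishing probability, the direction $\mathbf 1_T/\sqrt{|T|}$ has variance at least $1+c'\theta$. Since $n\theta^2\to\infty$, the other $n$ draws detect this, contradicting the conjecture.

## C Proofs

Let $\langle w',w\rangle$ be the Hermitian $L^2$ inner product of $b'^{\mathsf T}X-t'Y$ and $b^{\mathsf T}X-tY$. Write $\|w\|$ for its norm and $\langle w',w\rangle_n$ for its empirical version. Define $|w|$ like $|w|_n$, with $\|w\|$ in place of $\|w\|_n$. Let $\Pi=VV^{\mathsf T}$.

Taking the inner product with $\xi_0$ gives $r_0|t|\le\|w\|$. Hence
$$|t|\le\sqrt K\,\|w\|. \tag{7}$$

### C.1 Upper bounds

**Lemma 1.** *Assume A1–A3 and fix $A>0$. If $C_0=C_0(K,A)$ is large, $\lambda\le2Ks$ and $\tau\le\frac12$, then with probability at least $1-p^{-A}$,*
$$|\langle w',w\rangle_n-\langle w',w\rangle|\le\tau\,|w'|\,|w|\quad\text{for all complex }w,w'. \tag{8}$$

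*Proof.* Let $\mathcal B$ be the set of real $w$ with $|w|\le1$. Let $(G,G_Y)$ be Gaussian with the covariance of $(X,Y)$. The matrix deviation inequality [19] states that, with probability at least $1-2e^{-x^2}$,
$$
\sup_{\mathcal B}\big|\|w\|_n-\|w\|\big|\le\frac{CK^2}{\sqrt n}\Big(\mathbb E\sup_{\mathcal B}|b^{\mathsf T}G-tG_Y|+x\sup_{\mathcal B}\|w\|\Big).
$$
Let $T$ index the $s$ largest $|G_j|$. For $w\in\mathcal B$, A3 gives
$$\sqrt\lambda\,|b^{\mathsf T}G|\le\|G_T\|_2+\sqrt s\,\|G_{T^c}\|_\infty\le2\|G_T\|_2\le2\sqrt{Ks}\,\max_{j:\Sigma_{jj}>0}\frac{|G_j|}{\sqrt{\Sigma_{jj}}}.$$
By this bound, (7) and $\lambda\le2Ks$, the expectation is $O(\sqrt{s\log p/\lambda})$. Taking $x$ of order $\sqrt{\log p}$ bounds the deviation by $\tau/24$ for large $C_0$.

The squared norms then differ by at most $\tau/8$ on $\mathcal B$. Polarization bounds the real bilinear form by $\tau/4$. Splitting into real and imaginary parts gives (8). ∎

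**Lemma 2.** *Assume A2, A3 and (8), with $\tau\le\frac12$ and $\tau\le\eta\le1$. Put $\rho=(\Sigma-\zeta I)\hat b-\hat t\Phi$. Then*
$$
\hat t\ge\frac{t_\zeta}{2K},\qquad
\sum_{m=1}^d\frac{|v_m^{\mathsf T}\rho|^2}{\lambda+l_m}\le16\tau^2,\qquad
\sqrt\lambda\,\|\hat b-\hat t\beta(\zeta)\|_2\le8\sqrt{\tau/\eta}. \tag{9}
$$

*Proof.* Replacing $X$ by $X/\sqrt\lambda$ and $b$ by $\sqrt\lambda\,b$, we may take $\lambda=1$. By (8),
$$\tfrac12|w|^2\le|w|_n^2\le\tfrac32|w|^2.$$

Let $w=(b,t)=t_\zeta(\beta(\zeta),1)$. Then $\|w\|=1$ and $\Sigma b-t\Phi=\zeta b$. Using (7),
$$\|b\|_2^2\le|\zeta|\,\|b\|_2^2=|\langle(b,0),w\rangle|\le\|(b,0)\|\le1+\sqrt K.$$
Since $b$ is $s$-sparse, it follows that $|w|_n\le2K$. By (8), $w/|w|_n$ is feasible for (4). This proves the first claim.

Feasibility of $(\hat b,\hat t)$ and (8) give
$$|u^*\rho|\le4\tau|u|\quad\text{for all }u. \tag{10}$$
For $u=\sum_m u_mv_m$, sparsity gives $|u|^2\le\sum_m(1+l_m)|u_m|^2$. The second claim follows by duality.

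For the third claim, first note that
$$\Pi\hat b-\hat t\beta(\zeta)=(\Sigma-\zeta I)^{-1}\Pi\rho.$$
Since $1+l_m\le|l_m-\zeta|+2$ and $|l_m-\zeta|\ge\eta$, we have $(1+l_m)/|l_m-\zeta|^2\le3/\eta^2$. So this vector has squared norm at most $48\tau^2/\eta^2$.

Next take $u=(I-\Pi)\hat b$. The score $u^{\mathsf T}X$ is uncorrelated with every $\xi_m$, so $\|(u,0)\|\le\|(\hat b,\hat t)\|\le\sqrt2$. Also $\|u\|_2\le1$ and $\|u\|_1\le2\sqrt s$. Thus $|u|\le2$. Now
$$u^*\rho=u^*\Sigma u-\zeta\|u\|_2^2.$$
Taking imaginary parts in (10) gives $\eta\|u\|_2^2\le8\tau$. Adding the two orthogonal errors proves the third claim. ∎

**Lemma 3.** *Assume A1–A4. With probability at least $1-1/p$, Algorithm 1 returns $\hat{\mathcal S}\subseteq\mathcal S$, and at every grid point (8) holds and the vector $y=(\Sigma-I)\hat b-\hat t\Phi$ satisfies*
$$|y_j|\le2C_1\sqrt{\Sigma_{jj}\log p/n}\qquad(j\notin\hat{\mathcal S}). \tag{11}$$
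*Moreover, $y$ is supported on $\mathcal S$, and*
$$\hat t\beta(\zeta)=\frac{y-\Pi\rho}{\zeta-1}-(\Sigma-\zeta I)^{-1}\Pi\rho. \tag{12}$$

*Proof.* The grid has $p^{O(1)}$ points, so Lemma 1 applies to all of them at once. Condition on the first half of the sample. On that event $\|(\hat b,\hat t)\|\le\sqrt2$. If the grid is nonempty, then $n\ge\log p$ for large $C_0$.

Bernstein's inequality for the products $X_j(\hat b^{\mathsf T}X-\hat tY)$, with a union bound, gives
$$|\hat y_j-y_j|\le C_1\sqrt{\Sigma_{jj}\log p/n}$$
for all genes and grid points.

Under A4, $y=\Pi y$. A gene outside $\mathcal S$ therefore has $y_j=0$ and $\Sigma_{jj}=1$, and it is not selected. Bound (11) follows because $\Sigma_{jj}\ge1$. Finally, $y=(\zeta-1)\Pi\hat b+\Pi\rho$ and $\Pi\hat b=\hat t\beta(\zeta)+(\Sigma-\zeta I)^{-1}\Pi\rho$, which give (12). ∎

**Proof of Theorem 1.** Put $\eta'=M^2\varepsilon_k\le1$. The coverage bounds are trivial unless $\omega_k(\eta')\ge\delta$, so assume this. Implied constants depend only on $K$, and $M$ is large. Since $\tau/\eta=O(1/M)$, Lemma 2 applies.

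Let $\zeta_0=l_k(1+\mathrm i\eta)$. Then $|\zeta-\zeta_0|\le\sqrt2\,l_k\varepsilon_k$ and $|l_m-\zeta_0|\ge l_k\eta$. Uniformly in $m$,
$$\frac{r_m^2}{|l_m-\zeta|^2}=\{1+O(1/M)\}\frac{q_{km}(\eta)}{l_k^2\eta^2}.$$
By (2) and (3), $\lambda t_\zeta^2|v_k^{\mathsf T}\beta(\zeta)|^2\ge\omega_k(\eta)/3\ge\delta/3$. Write $b^\circ=\hat t\beta(\zeta)$. Lemma 2 now gives
$$
\sqrt\lambda\,\|b^\circ\|_2\ge\frac{\sqrt\delta}{4K},\qquad \|\hat b-b^\circ\|_2=O\big((M\delta)^{-1/2}\big)\|b^\circ\|_2. \tag{13}
$$

Also,
$$
\frac{|v_k^{\mathsf T}b^\circ|^2}{\|b^\circ\|_2^2}=\{1+O(1/M)\}\frac{r_k^2}{\sum_{m\ge1}(l_m/l_k)\,q_{km}(\eta)}.
$$
In the denominator, a term with $l_m/l_k\le1+M^{-1/2}$ is at most $(1+M^{-1/2})q_{km}(\eta')$. For $x>1+M^{-1/2}$ we have $x/(x-1)^2\le2M$. So, once $M\ge16K$, the remaining terms total at most
$$2M\eta^2\le8M^3\varepsilon_k^2\le\frac{\eta'^2}{2K}\le q_{k0}(\eta').$$
The ratio is therefore at least $\omega_k(\eta')-O(M^{-1/2})$. Together with (13), this proves the claim about $\hat b$.

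For any set $T$, the Cauchy–Schwarz inequality gives
$$\operatorname{cvg}_k(T)^{1/2}\ge\frac{|v_k^{\mathsf T}b^\circ|-\|b^\circ_{T^c}\|_2}{\|b^\circ\|_2}.$$
It remains to show that $\|b^\circ_{T^c}\|_2/\|b^\circ\|_2\to0$ as $M\to\infty$.

In (a), $b^\circ$ is $s$-sparse, so $\|b^\circ_{T^c}\|_2\le2\|\hat b-b^\circ\|_2$, and (13) suffices.

In (b), the grid contains a pair $(\lambda,\eta)$ as in (a), because $l_k\le Ks$ and $\varepsilon_k\ge(Kn)^{-1/2}$. By (11) and A3, $\|y_{\hat{\mathcal S}^c}\|_2=O(\sqrt\lambda\,\varepsilon_k)$. By (9) and the comparability of the eigenvalues, $\|\Pi\rho\|_2=O(\sqrt\lambda\,\varepsilon_k)$. Every real number is at distance at least $\lambda\eta$ from $\zeta$, so (12) gives $\sqrt\lambda\,\|b^\circ_{\hat{\mathcal S}^c}\|_2=O(1/M)$. Apply (13) again. ∎

**Proof of Theorem 3(a).** Put $\varepsilon=\sqrt{s\log p/n}$. By choosing $C$, we may assume $M^2\varepsilon\le\kappa^{-1/2}$ for a large $M=M(K)$. Below, $c>0$ and implied constants depend only on $K$.

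For any pair of components, apply (5) to the one with the smaller squared correlation. This shows that $|l_m-l_k|\ge\kappa^{-1/2}\ge M^2\varepsilon$.

Choose a grid value $\eta\in[M\varepsilon,2M\varepsilon]$, which exists because $\kappa\ge K^{-3}$. Choose grid values $\lambda_k$ within $1/n\le\varepsilon$ of $l_k$, and put $\zeta_k=\lambda_k(1+\mathrm i\eta)$. Then $|l_k-\zeta_k|\asymp\eta$, and
$$
\sum_{m\ne k}\frac{r_m^2}{|l_m-\zeta_k|^2}\le4\kappa r_k^2\le\frac{16r_k^2}{M^2\eta^2}.
$$
By (3) and (9), the solution at $\zeta_k$ has $\hat t\ge c\eta/|r_k|$ and $\|\Pi\rho\|_2=O(\eta/M)$.

Let $j$ be a missed gene. Write $x=V_j\in\mathbb R^d$ and $A_k^2=\sum_{m=1}^dx_m^2/|l_m-\zeta_k|^2$. By (2),
$$\operatorname{Im}\beta(\zeta_k)_j=\lambda_k\eta\sum_{m=1}^d\frac{x_m\sqrt{l_m}\,r_m}{|l_m-\zeta_k|^2}.$$
Isolate the $k$th term and apply Cauchy–Schwarz to the rest. This gives
$$|x_k|=O\big(\hat t\,|\beta(\zeta_k)_j|+\eta A_k/M\big).$$
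Substituting (12) and (11),
$$
|x_k|=O\left(\frac{\sqrt{\log p/n}}{|\zeta_k-1|}+\frac\eta M\Big(A_k+\frac{\|x\|_2}{|\zeta_k-1|}\Big)\right).
$$

The $\zeta_k$ have real parts at least $\eta$ apart and imaginary parts at least $\eta$. Hence $\sum_k|z-\zeta_k|^{-2}=O(\eta^{-2})$ for every real $z$. In addition, $|\zeta_k-1|\ge\max(\theta_k-\varepsilon,\eta)\ge\theta_k/2$. Squaring and summing over $k$,
$$\|x\|_2^2=O\Big(\frac{\log p}{n}\sum_k\theta_k^{-2}+\frac{\|x\|_2^2}{M^2}\Big).$$
For large $M$, the last term is absorbed into the left side. ∎

### C.2 Lower bounds

We first find a direction that carries the invisible part of $v_k$ and is only weakly tied to everything else.

**Lemma 4.** *In the Gaussian factor model, let $\omega=\omega_k(\eta)<1$. There is a unit vector $x\in\mathbb R^d$, not depending on $V$, with the following properties. Let $U=(Vx)^{\mathsf T}X$, and let $Z$ consist of $Y$ and the scores $(Vx')^{\mathsf T}X$ for $x'\perp x$. Then*
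$$
x_k^2\ge1-\omega-\eta,\qquad \operatorname{Var}\mathbb E[U\mid Z]\le\frac{l_k\eta^2}{(1-\omega)^2},
$$
*and $\operatorname{Var}(U\mid Z)=1+\theta'$ with $0\le\theta'\le\theta_k+l_k\eta/\sqrt{1-\omega}$.*

*Proof.* Identify the span of $\xi_0,\dots,\xi_d$ with $\mathbb R^{d+1}$, so that $Y$ becomes the vector $r$. Let $L=\operatorname{diag}(l_0,\dots,l_d)$ and $D=(L/l_k-I)^2+\eta^2I$. With $e_k$ the $k$th basis vector, put
$$\tilde h=D^{-1}\Big(e_k-\frac{r^{\mathsf T}D^{-1}e_k}{r^{\mathsf T}D^{-1}r}\,r\Big).$$
Then $\tilde h\perp r$, and by (1),
$$\tilde h^{\mathsf T}D\tilde h=\tilde h_k=(1-\omega)/\eta^2. \tag{14}$$
Let $h=\tilde h/\|\tilde h\|_2$. Using $D\succeq\eta^2I$ and $\|\tilde h\|_2\ge\tilde h_k$ in (14) gives
$$h_k^2\ge1-\omega,\qquad\|(L/l_k-I)h\|_2\le\frac{\eta}{\sqrt{1-\omega}}.$$
Consequently $\ell=h^{\mathsf T}Lh$ satisfies
$$1-\omega\le\ell/l_k\le1+\eta/\sqrt{1-\omega}.$$

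Set $x_m=\sqrt{l_m/\ell}\,h_m$ for $m\ge1$. This is a unit vector, and $x_k^2=l_kh_k^2/\ell\ge1-\omega-\eta$.

Every coordinate of $Z$ is orthogonal to $h$. Since $r_0>0$ in the factor model, $Z$ spans $h^\perp$. The variable $U$ corresponds to the vector $Lh/\sqrt\ell$. Hence
$$\operatorname{Var}(U\mid Z)=\ell,\qquad\operatorname{Var}\mathbb E[U\mid Z]\le\frac{\|(L-l_kI)h\|_2^2}{\ell},$$
which give the stated upper bounds. Finally $\ell\ge1$, because the noise $(Vx)^{\mathsf T}e$ is independent of $(u,Z)$. ∎

The next lemma lets us simulate weak evidence about a gene set without knowing that set.

**Lemma 5.** *Fix $\alpha\in(0,1)$. Let $p/2\le p'\le p$, $s_0\le p_0=\lceil p^{1-\alpha/2}\rceil$ and $|\mu|\le(\alpha/10)\sqrt{\log p}$. In polynomial time one can sample a $p_0$-subset $\mathcal I\subset\{1,\dots,p'\}$ and a vector $z\in\mathbb R^{p'}$ with the following property. If $J$ is a uniform $s_0$-subset of $\mathcal I$, then the law of $(J,z)$ is within $o(1)$ in total variation, uniformly in $\mu$, of*
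$$J\text{ uniform among }s_0\text{-subsets of }\{1,\dots,p'\},\qquad z\mid J\sim N(\mu\mathbf 1_J,I).$$

*Proof.* By symmetry take $\mu\ge0$. Let $\gamma=N(0,1)$, and let $P$ be $N(\mu,1)$ conditioned to lie below $\mu+\sqrt{2\log p}$. Then $P$ is within $1/p$ of $N(\mu,1)$ in total variation, and $dP/d\gamma\le B:=2p^{\alpha/6}$.

Put $N=p'-s_0$ and $\pi=(p_0-s_0)/N$, so that $\pi B\to0$. For large $p$,
$$Q=\frac{\gamma-\pi P}{1-\pi}$$
is a probability measure with $Q\ge\gamma/2$. It can be sampled by rejection. Choose $\mathcal I$ uniformly, and draw the $z_j$ independently, from $P$ on $\mathcal I$ and from $Q$ elsewhere.

The set $J$ is then uniform. Given $J$, the vector $z_J$ is within $s_0/p$ of its target and is independent of the other coordinates. Those coordinates have law $R_{N\pi}$, where $R_i$ uses $P$ on a uniform $i$-subset and $Q$ elsewhere. Their target $\gamma^{\otimes N}$ is the mixture of the $R_i$ with $i\sim\operatorname{Bin}(N,\pi)$.

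To compare $R_i$ with $R_{i+1}$, condition on $i$ common $P$-positions. What remains is $Q^{\otimes(N-i)}$, with or without one uniformly chosen coordinate replaced by $P$. The chi-squared divergence between these two laws is
$$\frac{\chi^2(P\|Q)}{N-i}\le\frac{2B}{N-i}.$$
Thus $\operatorname{TV}(R_i,R_{i+1})\le\sqrt{B/N}$ for $i\le N/2$. It follows that
$$
\operatorname{TV}(R_{N\pi},\gamma^{\otimes N})\le\mathbb E|i-N\pi|\sqrt{B/N}+\mathbb P(i>N/2)\le\sqrt{\pi B}+2\pi\to0.\qquad∎
$$

**Proof of Theorem 2.** Put $\eta=\varepsilon_k/M$ and $\omega=\omega_k(\eta)$. There is nothing to prove unless $1-\omega\ge\delta$. Take $x$ and $\theta'$ from Lemma 4. Set $s_0=\lfloor s/2\rfloor$, $p'=p-d+1$ and $p_0=\lceil p^{1-\alpha/2}\rceil$.

*The loadings.* Complete $x$ to an orthonormal basis $x,x^{(1)},\dots,x^{(d-1)}$ of $\mathbb R^d$. Let $V$ map $x^{(j)}$ to the $j$th coordinate vector. Let it map $x$ to $v=\mathbf 1_J/\sqrt{s_0}$, where $J$ is a uniform $s_0$-subset of the other $p'$ genes.

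Then $V$ has orthonormal columns and at most $s$ nonzero rows, each of squared norm at least $1/s$. The vector $v_k$ spreads mass $x_k^2$ evenly over $J$. Hence
$$\operatorname{cvg}_k(T)\le\omega+\eta+\frac{|T\cap J|}{s_0}.$$
Since $\eta\le\delta/2$, it suffices to prove
$$\mathbb E|T\cap J|=o(s_0). \tag{15}$$

*The unsupervised instance.* We check that H applies to $(n,p_0,s_0,\theta')$. Lemma 4 gives $\theta'\le\theta_k+l_k\varepsilon_k$. Treating $\theta_k\le1$ and $\theta_k>1$ separately, (6) yields
$$n\theta'^2=O(n\theta_k^2+s\log p)\le p_0^{-\alpha/4}\min(s_0^2,p_0)$$
for large $p$.

Also $n\ge p^\alpha/4$. For $\theta_k\le1$ this follows from $\varepsilon_k\le1$. For $\theta_k>1$ it follows from $n\theta_k\ge s/2$ and $n\theta_k^2\le p^{-\alpha}s^2$. The other conditions of H hold with exponent $\alpha/4$ by (6).

*The simulation.* The variable $Z$ of Lemma 4 consists of $Y$ and the first $d-1$ genes. Its law does not depend on $J$, so we can draw $Z_1,\dots,Z_n$ ourselves. Put $f_i=\mathbb E[U\mid Z=Z_i]$. Given these draws, the remaining $n\times p'$ block of the data should have independent rows $N(f_iv,\ I+\theta'vv^{\mathsf T})$.

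Let $O$ be an orthogonal matrix with $Of=(\|f\|_2,0,\dots,0)^{\mathsf T}$. After multiplication by $O$, the rows of the block are still independent. The last $n-1$ have law $N(0,I+\theta'vv^{\mathsf T})$. The first has law $N(\mu\mathbf 1_J,I)$ given $\mu$, where
$$\mu=\frac{\|f\|_2+\sqrt{\theta'}\,g}{\sqrt{s_0}}$$
and $g\sim N(0,1)$ is independent of everything else.

By Lemma 4, $\|f\|_2^2\le2s\log p/(M\delta)^2$ with probability tending to one. Moreover $\theta'/s_0\to0$. Our choice of $M$ therefore gives $|\mu|\le(\alpha/10)\sqrt{\log p}$ with probability tending to one.

Now take an instance of the problem in H, and build the block as follows.

1. Draw $\mu$ as above, then draw $(\mathcal I,z)$ from Lemma 5. Use $z$ as the first row.
2. For the other rows, place $n-1$ observations of the instance in the columns $\mathcal I$. Fill the remaining columns with standard Gaussian noise.
3. Multiply by $O^{\mathsf T}$ and append the $Z_i$.

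The planted set becomes a uniform $s_0$-subset $J$ of $\mathcal I$. Given $J$, the rows in step 2 have the required law and are independent of $(Z_1,\dots,Z_n,\mu,\mathcal I,z)$. By Lemma 5, the joint law of $J$ and the constructed data is within $o(1)$ of that of the factor model with the loadings above.

Run the algorithm on these data and report $T\cap\mathcal I$. Hypothesis H now gives (15). Some value of $J$ is at least as unfavourable as the average, which completes the proof. ∎

**Proof of Theorem 3(b).** Take $M$ from Theorem 2 with $\delta=1/3$, and set $C'=KM^2$. By (15), it is enough to find $k$ with $\omega_k(\varepsilon_k/M)\le2/3$.

Suppose first that $\kappa=\infty$. If $r_k=0$, then $\omega_k=0$. If $l_k=l_m$ with $k\ne m$, then $\omega_k+\omega_m\le1$. Either case suffices.

Otherwise, let $k$ attain the maximum in (5). The bound on $n$ gives
$$\kappa^{-1/2}\le\varepsilon_k/M\le1.$$
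As in part (a), $|l_m-l_k|\ge\kappa^{-1/2}$ for $m\ge1$ with $m\ne k$. The same holds for $m=0$ because $l_k\ge1$. By monotonicity of $\omega_k$,
$$
\frac1{\omega_k(\varepsilon_k/M)}-1\ \ge\ \sum_{m\ne k}\frac{r_m^2}{r_k^2}\cdot\frac{\kappa^{-1}}{2(l_m-l_k)^2}=\frac12 .
$$
Hence $\omega_k(\varepsilon_k/M)\le2/3$. ∎
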